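# Supports without suboptimal fixed points in dictionary learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mailhé and Plumbley showed that K-SVD has fewer fixed points than MOD and Sparsenet, and asked whether dictionary learning becomes simple when the support is known. This work determines, in every dimension, the supports for which the suboptimal fixed points disappear. The classification concerns regular points, where the matrices involved have their generic ranks. The regular fixed points of K-SVD are optimal for all data exactly when the problem splits into single-atom problems and unconstrained signals. The regular local minima are optimal for all data exactly when it splits into independent principal component problems. Every other support has local minima whose error exceeds the optimum by an arbitrary factor. These attract MOD, K-SVD and small-step Sparsenet when the coefficients have full row rank. For noiseless data the boundary moves: no subset of the signals can have a suboptimal regular local minimum exactly when the model is described by a laminar family of rank conditions.**

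***Index Terms*—Dictionary learning, K-SVD, Local minima, Matroids, Sparse coding**

## I. Introduction

Dictionary learning approximates a set of training signals by sparse combinations of atoms that are fitted to the data. Sparsenet [1], MOD [2] and K-SVD [3] all alternate between the coefficients and the atoms. Mailhé and Plumbley [4] compared them when the support of the coefficients is given. Under full-rank hypotheses, Sparsenet and MOD stop at the critical points of the error, whereas K-SVD stops at a subset of them that can be strict. The same paper asks whether a known support makes the problem simple, and how the fixed points of K-SVD relate to the local minima.

Earlier work gives sufficient conditions and particular counterexamples. With a full support the problem is principal component analysis, which has no suboptimal local minimum [5]. Dai, Xu and Wang [6] analyzed the single-atom update and studied the failures caused by ill-conditioning. Le, Riccietti and Gribonval [7] proved NP-hardness when both factors have prescribed supports. They also gave families of supports, such as those whose rank-one contributions are pairwise equal or disjoint, that are solved by blockwise SVDs and have no spurious valley. Lin, Sun and Zhang [8] gave sufficient conditions for linear networks with one sparse layer, and a counterexample with two. To our knowledge, no necessary and sufficient condition was known.

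Our main result is such a condition for each of three properties, valid for all supports, including overcomplete ones. At regular points:

1) the fixed points of K-SVD are optimal for all data if and only if the support is *elementary*;
2) the local minima are optimal for all data if and only if it is *separable*;
3) the local minima are optimal for all noiseless data, on every subset of the signals, if and only if it is *laminar*.

These classes are defined in Section III, and each contains the previous one. Every local minimum is a fixed point of K-SVD. For a non-separable support, the local minima that we construct also resist every descent rule that is continuous in the data. The random supports used in the experiments of [4] are, with overwhelming probability, in none of the three classes.

## II. Problem and algorithms

### A. Problem formulation

A support $\Gamma\in\{0,1\}^{M\times N}$ gives the set $\gamma_n$ of atoms available to signal $n$ and the set $\gamma^m$ of signals that may use atom $m$. We assume $1\le|\gamma_n|\le D$ and discard unused atoms.

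**Problem 1** (Dictionary learning with a known support [4])**.** *Given $Y\in\mathbb R^{D\times N}$, minimize*
$$f(\Phi,X)=\|Y-\Phi X\|^2$$
*over $\Phi\in\mathbb R^{D\times M}$ with unit columns $\varphi_m$, and $X$ with support contained in $\Gamma$.*

The norm $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_2$ is the spectral norm. We write $Z=\Phi X$ and $R=Y-Z$, with columns $z_n$ and $r_n$, and $x^m$ for a row of $X$. A subscript $J$ restricts a matrix or a support to the signals in $J$. Rescaling an atom against its row does not change $Z$, so we normalize the atoms only when discussing the algorithms.

Let $\mu(\Phi,X)=\Phi X$. The *model* $\mathcal V$ is the image of $\mu$, and $Y$ is *noiseless* if $Y\in\mathcal V$. The objects $\mu_J$ and $\mathcal V_J$ are those of $\Gamma_J$. For every $D\times D$ matrix $G$ and every diagonal matrix $W$,
$$G\,\mathcal V\,W\subseteq\mathcal V. \tag{1}$$

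### B. Regular points and traps

A point is *regular* if every $\Phi_{\gamma_n}$ has full column rank, and if $X$, every $Z_J$ and the Jacobian of $\mu$ have the largest ranks that the support allows. Near a regular point, $\mu$ is a submersion onto an analytic manifold $\mathcal M$. As in [9], we study the error on this manifold. With $T$ its tangent space at $Z$, the point is critical if and only if $R\perp T$.

A *trap* is a regular critical point at which the Hessian of the error on $\mathcal M$ is positive definite and the error is larger than $\inf f$.

Our constructions start from a *generic* point. This means that the point is regular for every $\Gamma_J$, that its allowed coefficients are nonzero, and that every $Z_J$ is a smooth point of the Zariski closure of $\mathcal V_J$. The last condition ensures that $\mathcal V_J$ coincides with $\mathcal M_J$ near $Z_J$. Regularity and genericity each exclude only a proper algebraic set. Both are preserved by $(\Phi,X)\mapsto(G\Phi,XW)$ when $G$ and $W$ are invertible.

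### C. Algorithms

Each iteration first computes the allowed coefficients by least squares. The dictionary is then updated as follows.

- Sparsenet sets $\varphi_m\leftarrow\varphi_m+\alpha Rx^{mT}$ and normalizes, for each atom in turn.
- MOD sets $\Phi\leftarrow YX^+$ and normalizes.
- K-SVD replaces each $\varphi_mx^m$ in turn by a best rank-one approximation of $E_{(m)}=[R+\varphi_mx^m]_{\gamma^m}$. Signs and ties are resolved in favor of the current atom.

A regular point is fixed for K-SVD if and only if it is critical and each atom is a leading left singular vector of its $E_{(m)}$ [4, Section V]. At a critical point, $\varphi_m^TR_{\gamma^m}=0$ and $Rx^{mT}=0$. The condition therefore reads
$$\|R_{\gamma^m}\|_2\le\|x^m\|\quad\text{for all }m. \tag{2}$$

**Lemma 1.** *Every local minimum satisfies (2). At a trap the inequality is strict whenever $x^m\ne0$.*

*Proof:* Suppose that $\sigma=\|R_{\gamma^m}\|_2>0$, with unit singular vectors $a\perp\varphi_m$ and $b\perp x^m$. Along the curve $(\varphi_m+ta,\;x^m+t\sigma b^T)$ the error changes by $t^2(\|x^m\|^2-\sigma^2)+O(t^3)$. The velocity of $Z$ on this curve is nonzero, which gives both claims. ■

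**Lemma 2.** *Let $(\Phi^*,X^*)$ be a trap with $X^*$ of rank $M$. Started close enough to $\Phi^*$, MOD, K-SVD and Sparsenet with a small enough step all converge to a point with product $\Phi^*X^*$.*

*Proof:* Let $g(\Phi)=\min_Xf(\Phi,X)$ and $g^*=g(\Phi^*)$. Near $\Phi^*$ the function $g$ is smooth, and $\nabla g=-2RX^T$ at the least-squares coefficients. Since $f$ is a submersion followed by a function with a nondegenerate minimum, $g-g^*$ and $\|\nabla g\|^2$ are within constant factors of each other.

It suffices to show that one iteration $U$ satisfies, for some constants $c,C>0$,
$$\|U\Phi-\Phi\|\le C\|\nabla g\|,\qquad g(U\Phi)\le g(\Phi)-c\|\nabla g\|^2. \tag{3}$$
Indeed, $g-g^*$ then decays geometrically. The steps have a small sum, so the iterates stay near $\Phi^*$ and converge.

For MOD, the step before normalization is $RX^T(XX^T)^{-1}$, and it lowers $f$ by $\|RX^T(XX^T)^{-1/2}\|^2$. Normalization does not change $g$, so (3) holds.

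For Sparsenet, initially $Rx^{mT}\perp\varphi_m$. Hence $U\Phi=\Phi-\frac\alpha2\nabla g+O(\alpha^2\|\nabla g\|)$, and (3) holds for small $\alpha$.

For K-SVD, Lemma 1 shows that the leading singular value of each $E_{(m)}$ is simple near the trap. Each atom update is thus continuous and lowers $f$ by at least a constant times its squared length. It also ends with $\partial f/\partial\varphi_m=0$. If $\Sigma$ is the sum of the squared lengths over one sweep, we obtain $c\Sigma\le g(\Phi)-g(U\Phi)\le g(\Phi)-g^*$ and $\|\nabla g\|^2\le C\Sigma$. These imply (3). ■

## III. Supports described by rank conditions

### A. Three classes of supports

A family $\mathcal A$ of sets of signals is laminar if any two members are disjoint or nested. Given integers $d_A$, let
$$\mathcal L=\{Z:\operatorname{rank}Z_A=d_A\text{ for all }A\in\mathcal A\}.$$

**Definition 1.** *The support $\Gamma$ is* laminar *in dimension $D$ if there are a laminar family $\mathcal A$, possibly empty, and integers $d_A$ such that:*

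- *$\operatorname{rank}Z_A\le d_A$ for all $Z\in\mathcal V$ and $A\in\mathcal A$;*
- *$\mathcal V$ contains a nonempty relatively open subset of $\mathcal L$.*

*It is* separable *if the members of $\mathcal A$ can be taken pairwise disjoint. It is* elementary *if, in addition, one can take every $d_A=1$, with no atom used both inside and outside a member.*

Members with $d_A=\min(D,|A|)$ impose no bound, and we discard them. If a remaining member has $d_A=1$, all its signals use the same single atom, since otherwise two of them could be made independent.

The set $\mathcal L$ is a manifold. It is an open subset of a vector bundle over a tower of Grassmannians: first choose nested subspaces $H_A$ of dimensions $d_A$, then choose each $z_n$ in the smallest one that applies to it.

**Lemma 3.** *If $\Gamma$ is laminar, then $\mu$ is a submersion into $\mathcal L$ near every regular point. Moreover, every $\Gamma_J$ is laminar.*

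*Proof:* The largest rank of $Z_A$ is $d_A$. Hence $\mu^{-1}(\mathcal L)$ is open and contains the regular points. Its image has interior in $\mathcal L$, so by Sard's theorem the largest rank of the Jacobian is $\dim\mathcal L$.

For the second claim it is enough to delete one signal $n$. Take a regular point and use the sets $A\setminus n$, with the ranks of $Z_{A\setminus n}$. Consider a nearby matrix $Z'$, without column $n$, that has these ranks.

Let $B$ be the smallest member containing $n$ for which $z_n\in\operatorname{col}Z_{B\setminus n}$. Choose $z_n'$ near $z_n$ in $\operatorname{col}Z'_{B\setminus n}$, or take $z_n'=z_n$ if there is no such member. The new column raises the rank of exactly the same members as $z_n$ does. The completed matrix therefore lies in $\mathcal L$ near $Z$, and so in $\mathcal V$. ■

### B. Critical points for these supports

**Lemma 4.** *Consider a regular point.*

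*(a) If $\Gamma$ is laminar, $Y$ is noiseless and the point is critical, then $R=0$.*

*(b) If $\Gamma$ is separable and the point is a local minimum, then it is a global minimum.*

*(c) If $\Gamma$ is elementary and the point is fixed for K-SVD, then it is a global minimum.*

*Proof:* (a) Let $H_A=\operatorname{col}Z_A$. We prove $\operatorname{col}Y_A=H_A$, starting from the largest members. Let $P=H_B$ for the smallest member $B\supsetneq A$, or $P=\mathbb R^D$ if there is none. By induction the columns of $R_A$ lie in $P$, so $G=R_AZ_A^T$ has its range in $P$.

Replacing $Z_A$ by $(I+tG)Z_A$ keeps $Z$ in $\mathcal L$ for small $t$. By Lemma 3,
$$0=\langle R_A,GZ_A\rangle=\|G\|^2 .$$
Hence $Y_AZ_A^T=Z_AZ_A^T$, which gives $H_A\subseteq\operatorname{col}Y_A$. Equality follows from $\operatorname{rank}Y_A\le d_A$.

Each $r_n$ now lies in every $H_A$ with $n\in A$. Moving $z_n$ along $r_n$ stays in $\mathcal L$, so $r_n=0$.

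(b) Here $\mathcal L$ is a product of fixed-rank manifolds and of free columns. The free columns have zero residual. A local minimizer of the distance to $Y_A$ among matrices of rank $d_A$ is a best approximation of rank at most $d_A$ [5], [9]. The rank bounds hold on all of $\mathcal V$, so the point is optimal.

(c) The free columns again have zero residual. Each member is a set $\gamma^m$ with $E_{(m)}=Y_{\gamma^m}$, so K-SVD fits it optimally. ■

**Lemma 5.** *If $\Gamma$ is separable but not elementary, then for some $Y$ a regular fixed point of K-SVD is not a local minimum.*

*Proof:* Take a generic point and a member $A$. Choose unit vectors $a\perp H_A$ and $c$, with $c$ supported on $A$ and $Zc=0$. The point is critical for $Y=Z+\rho\,ac^T$. It satisfies (2) if $\rho\le\|x^m\|$ for all atoms used in $A$. It is not a local minimum if $\rho$ exceeds the smallest nonzero singular value $\sigma$ of $Z_A$. It thus suffices to make $\sigma$ tend to $0$ while these $\|x^m\|$ stay bounded below.

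If some $d_A\ge2$, choose a unit vector $v\in H_A$ parallel to no atom. Apply $I-(1-\varepsilon)vv^T$ to the dictionary, renormalize, and let $\varepsilon\to0$. Otherwise the single atom of some $A$ is also used outside $A$. In that case multiply the columns $X_A$ by $\varepsilon$. ■

## IV. Linked signals

We now look for a local feature that every non-laminar support must have. Fix a generic point, and let $T_J$ be the tangent space of $\mathcal M_J$. Let $\mathcal N_J$ be the space of matrices that are orthogonal to $T$ and vanish outside $J$. It is the orthogonal complement of $T_J$. For $n\in J$, set
$$L_J(n)=\{u:ue_n^T\in T_J\}=\{r_n:R\in\mathcal N_J\}^\perp .$$
This is the space in which $z_n$ can move, to first order, while the other signals of $J$ stay fixed. By (1), $z_n\in L_J(n)$, and $RZ^T=0$ for all $R\in\mathcal N_J$.

Two signals $n\ne n'$ are *linked in $J$* if $L_J(n)\ne L_{J\setminus n'}(n)$. They are not linked exactly when
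$$\mathcal N_J=\mathcal N_{J\setminus n}+\mathcal N_{J\setminus n'}. \tag{4}$$
Indeed, both statements say that each $R\in\mathcal N_J$ has the same $n$th column as some element of $\mathcal N_{J\setminus n'}$. The feature we need is a failure of the following condition.

**Condition (C).** *For every $J$, if $n$ and $n'$ are linked in $J$, then $z_{n'}\in L_J(n)$.*

A *circuit* is a minimal dependent set $C$ of columns of $Z$. We write $H_C$ for its span and call it *small* if $H_C\neq\mathbb R^D$. Its kernel vector $c$, supported on $C$, extends smoothly along any curve $Z(t)$ on which $Z_C$ keeps its rank. Differentiating $Z(t)c(t)=0$ shows that
$$ac^T\in\mathcal N_C\quad\text{for all }a\perp H_C. \tag{5}$$

The next proof uses two facts about circuits [10].

- If $e\in C\cap C'$ and $n\in C\setminus C'$, some circuit in $(C\cup C')\setminus e$ contains $n$ (strong elimination).
- Lying in a common circuit is a transitive relation.

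Property (ii) below is the characterization of laminar matroids by Fife and Oxley [11]. The passage from (ii) to (iii) is also theirs in substance.

**Lemma 6.** *Assume (C), and let $F_C=\{n:z_n\in H_C\}$. Then:*

*(i) each $\mathcal N_J$ is spanned by the matrices (5) with $C\subseteq J$;*

*(ii) intersecting circuits have nested spans;*

*(iii) every $n\in F_C$ lies in a circuit with span $H_C$, and the sets $F_C$ form a laminar family;*

*(iv) $\Gamma$ is laminar, with the sets $F_C$ for $C$ small and the ranks $\dim H_C$.*

*Proof:* (i) We use induction on $J$. If some pair is not linked, apply (4). Otherwise (C) shows that the columns of every $R\in\mathcal N_J$ are orthogonal to $\operatorname{col}Z_J$. The rows of $R$ lie in $\ker Z_J$, which is spanned by kernel vectors of circuits. This proves (i). In particular,
$$L_J(n)=\bigcap_{n\in C\subseteq J}H_C, \tag{6}$$
where the empty intersection is $\mathbb R^D$.

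(ii) Suppose that $C_1$ and $C_2$ share a signal $k$ and have incomparable spans, with $J=C_1\cup C_2$ as small as possible. Choose $n_1\in C_1$ with $z_{n_1}\notin H_{C_2}$, and $n_2\in C_2$ with $z_{n_2}\notin H_{C_1}$.

By (6), $L_J(k)\subseteq H_{C_1}\cap H_{C_2}$, so this space does not contain $z_{n_1}$. Condition (C) then gives $L_J(k)=L_{J\setminus n_1}(k)$. By minimality, the circuits through $k$ in $J\setminus n_1$ have nested spans. Hence $L_J(k)=H_{C_3}$ for one of them.

Choose $e\in C_3\setminus C_1$, so that $e\in C_2$. Since $n_2\notin C_3$, strong elimination gives a circuit $C_4\subseteq(C_2\cup C_3)\setminus e$ containing $n_2$. This circuit is not contained in $C_2$, so it meets $C_1$. Its span lies in $H_{C_2}$ and contains $z_{n_2}$, so it is incomparable with $H_{C_1}$. But $C_1\cup C_4\subseteq J\setminus e$, a contradiction.

(iii) Let $n\in F_C\setminus C$. Since $z_n\ne0$, some circuit in $C\cup n$ contains $n$ and meets $C$. By transitivity, the circuits through $n$ in $C\cup n$ cover $C$. By (ii), the largest of their spans is $H_C$. If two sets $F_C$ share a signal, they are therefore defined by two circuits through that signal, and (ii) shows that they are nested.

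(iv) The rank bounds hold on $\mathcal V$ by regularity, and $\mathcal M\subseteq\mathcal L$ near $Z$. The argument for (5) also applies to curves in $\mathcal L$. By (i), every normal to $\mathcal M$ is thus normal to $\mathcal L$. The two manifolds have the same dimension, so $\mathcal M$ is open in $\mathcal L$. ■

## V. Construction of traps

### A. When Condition (C) fails

The idea is to magnify the model with the symmetries (1) until it looks like the surface $(s,s\tau,\tau)$. The distance to a point of that surface can have a second local minimum on it.

**Lemma 7.** *If (C) fails for a set $J$, then $\Gamma_J$ has a trap for some noiseless $Y_J$. The trap and an exact solution are both restrictions of points that are generic for $\Gamma$.*

*Proof:* *Coordinates.* Number the two linked signals so that $y=z_1\notin L_J(2)$, and scale so that $\|y\|=1$. Set
$$P=J\setminus\{1,2\},\qquad L=L_J(1),\qquad E=L_{J\setminus1}(2).$$
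The projections $\mathcal M_J\to\mathcal M_{J\setminus1}\to\mathcal M_P$ are submersions. So $\mathcal M_J$ has analytic coordinates $(p,q,w)$ centered at $Z_J$, with $q\in E$ and $w\in L$, in which it is given by
$$Z_P(p),\qquad z_2(p,q),\qquad z_1(p,q,w).$$
At the origin, $Z_P'$ is injective, and $\partial_qz_2$ and $\partial_wz_1$ are the inclusions.

After a linear change of $w$, the map $B=\partial_qz_1$ takes its values in $L^\perp$. Its kernel is then $L_J(2)$. Since the signals are linked, $B\ne0$. If $y\in E$, then also $By\ne0$.

*Rescaling.* Let $\Pi$ be the orthogonal projection on $y^\perp$, and put $G_\varepsilon=yy^T+\varepsilon^{-1}\Pi$. We apply $G_\varepsilon$ to all the columns, then rescale them as follows. Limits are for $\varepsilon\to0$.

For the signals in $P$, put $p=\varepsilon^3p_1+\varepsilon^4p_2$. Here $p_1\in\ker(\Pi Z_P')$ and $p_2$ lies in a complement. Then
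$$\varepsilon^{-3}G_\varepsilon\big(Z_P(p)-Z_P(0)\big)\to Z_P'p_1+\Pi Z_P'p_2,$$
which is an injective linear function of $(p_1,p_2)$.

For signal 1, put $w=\varepsilon l$ with $l\in L\cap y^\perp$, and multiply the column by a variable $s\ne0$. The treatment of signal 2 depends on $y$.

*Case $y\notin E$.* Then $\|\Pi q\|$ is a Euclidean norm on $E$. Let $q_1$ be a leading right singular vector of $B$ for this norm, with $\|\Pi q_1\|=1$. Put $q=\varepsilon(\tau q_1+q')$ with $\Pi q'\perp\Pi q_1$, so that also $Bq'\perp Bq_1$. We obtain
$$sG_\varepsilon z_1\to s\,(y+\tau Bq_1+Bq'+l),\qquad G_\varepsilon\big(z_2-z_2(0)\big)\to\tau\Pi q_1+\Pi q'.$$
Set $\beta=\|Bq_1\|$ and $\kappa=0$.

*Case $y\in E$.* Put $q=\varepsilon\tau y+\varepsilon^2q'$ with $q'\in E\cap y^\perp$. With $v=\frac12\Pi\,\partial_q^2z_2(y,y)$, we obtain
$$sG_\varepsilon z_1\to s\,(y+\tau By+l),\qquad \varepsilon^{-1}G_\varepsilon\big(z_2-z_2(0)\big)\to\tau y+q'+\tau^2v.$$
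Shifting $q'$ by a multiple of $\tau^2$, we may assume $v\perp E$. Set $\beta=\|By\|$ and $\kappa=\|v\|$.

In both cases $\beta>0$. The rescaled columns extend analytically to $\varepsilon=0$, so they converge with their derivatives, uniformly on bounded sets. There are $\dim\mathcal M_J$ variables $(s,\tau,q',l,p_1,p_2)$, and the limit map is an immersion where $s\neq0$.

A local section of $\mu_J$, followed by (1), lifts the rescaled matrices to generic points. For small $\varepsilon$ the variables are therefore local coordinates on the corresponding manifolds $\mathcal M_J$.

*The limit problem.* Let $Y_J$ be the rescaled matrix with $s=\tau=h$ and all other variables zero. It is noiseless. The constants subtracted above cancel in the error, which converges to
$$F(s,\tau)+Q_s(q',l,p_1,p_2).$$
Here $Q_s$ is a quadratic form that is positive definite for $s\ne0$, and
$$F(s,\tau)=(s-h)^2+(\tau-h)^2+\beta^2(s\tau-h^2)^2+\kappa^2(\tau^2-h^2)^2 .$$

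If $\kappa=0$, take $h=5/(2\beta)$. The gradient of $F$ vanishes at $s=\tau=-2/\beta$, where half the Hessian is
$$\begin{pmatrix}5&7/4\\7/4&5\end{pmatrix}.$$

If $\kappa>0$, then as $h\to\infty$,
$$h^{-4}F(hs,h\tau)\to\beta^2(s\tau-1)^2+\kappa^2(\tau^2-1)^2 .$$
The limit has a nondegenerate minimum at $(-1,-1)$. It persists for large $h$, and we fix such an $h$.

In both cases $F$ has a nondegenerate local minimum with $s<0<h$, hence with $F>0$. By the implicit function theorem it persists for small $\varepsilon$. ■

### B. When the rank conditions are nested

**Lemma 8.** *Suppose that two small circuits intersect and have strictly nested spans. For every $\lambda>0$, some $Y$ has a generic trap whose error exceeds $\lambda\inf f$.*

*Proof:* Let $k\in C\cap C'$ and $H_C\subsetneq H=H_{C'}$. Extend the basis $C\setminus k$ of $H_C$ to a basis of $H$ by a set $I'\subseteq C'\setminus F_C$.

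The set $C'\setminus F_C$ is dependent modulo $H_C$, so it contains some $n\notin I'$. The set $I'\cup n$ is a proper subset of $C'$, hence independent. The expansion of $z_n$ in our basis must therefore involve some $j\in C\setminus k$. It follows that
$$I=(C\setminus\{j,k\})\cup I'\cup\{n\}\qquad\text{and}\qquad(I\setminus n)\cup\{j\}$$
are both bases of $H$.

Apply a linear map that multiplies $z_n$ by $\varepsilon$ and fixes a hyperplane containing $H_C$ but not $z_n$. Then divide the columns in $I$ by $\varepsilon$. Call the result $Z^\varepsilon$. It has the following properties, with $b$ independent of $\varepsilon$.

- The spaces $H_C$ and $H$ and the columns $j,k,n$ are unchanged. All columns outside $I\setminus n$ stay bounded.
- Each $v\in H_C$ equals $Z^\varepsilon w_v$ for some $w_v$ supported on $I$ with $\|w_v\|\le b\varepsilon\|v\|$.
- The circuit $C$ has a kernel vector $c$ with $\|c\|\le1$, whose entries $c_j,c_k$ are fixed and whose other entries are $O(\varepsilon)$.

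Take a unit vector $a\perp H$ and set $Y=Z^\varepsilon+\rho\,ac^T$ with $\rho=1/(4b\varepsilon)$. By (5) the point is critical. Its error is of order $\varepsilon^{-2}$.

Consider a curve in $\mathcal M$ through $Z^\varepsilon$ with velocity $\xi$. Differentiating $Z(t)c(t)=0$ twice gives
$$v:=Z^\varepsilon\dot c=-\xi c\in H_C,\qquad a^T\ddot Zc=-2a^T\xi\dot c .$$
The vector $\dot c-w_v$ is a relation among columns that lie in $H$. It is a combination of kernel vectors of circuits in $H$, so (5) gives $a^T\xi\dot c=a^T\xi w_v$. Half the second derivative of the error is therefore
$$\|\xi\|^2-\rho\,a^T\ddot Zc\;\ge\;(1-2\rho b\varepsilon)\|\xi\|^2=\tfrac12\|\xi\|^2 .$$

It remains to find a much better point. Apply a linear map that fixes the columns in $I\setminus n$ and sends $z_j$ to $\rho c_ja$. It sends $z_k$ to $-\rho(c_j^2/c_k)a+O(1)$. Multiply column $k$ by $-c_k^2/c_j^2$, and set all columns outside $(I\setminus n)\cup\{j,k\}$ to zero. By (1) the result lies in $\mathcal V$. Each of its columns differs from that of $Y$ by $O(1)$, so $\inf f=O(1)$. ■

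## VI. Classification of the supports

A *spurious valley* is a connected component of a sublevel set of $f$ on which $f$ stays bounded away from its infimum.

**Theorem 1** (Noiseless data)**.** *(a) If $\Gamma$ is laminar, then for every set $J$ of signals and every noiseless $Y_J$, all regular critical points of $\Gamma_J$ have zero error.*

*(b) If $\Gamma$ is not laminar, then some $\Gamma_J$ has a trap for noiseless data $Y_J$. Moreover, $Y_J$ can be completed by nonzero signals to noiseless data for $\Gamma$ with a spurious valley.*

*Proof:* Part (a) follows from Lemmas 3 and 4. For (b), Lemma 6 shows that (C) fails, and Lemma 7 gives the trap. Let $Z_J^*$ be its product and $f^*>0$ its error.

Near $Z_J^*$ the model $\mathcal V_J$ coincides with $\mathcal M_J$. On the part of $\mathcal V_J$ inside a small ball around $Z_J^*$, the error on $J$ is thus at least $f^*$. On the boundary sphere it is at least $f^*+\eta$, for some $\eta>0$.

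Complete $Y_J$ by the remaining columns of the exact solution, scaled to have total energy below $\eta/2$. The trap, completed by zero coefficients, lies in $\{f\le f^*+\eta/2\}$. On its connected component $Z_J$ cannot cross the sphere, so $f\ge f^*$ there. ■

**Theorem 2** (Arbitrary data)**.** *(a) The regular fixed points of K-SVD are global minima for all $Y$ if and only if $\Gamma$ is elementary.*

*(b) The regular local minima are global minima for all $Y$ if and only if $\Gamma$ is separable.*

*(c) If $\Gamma$ is not separable, then for every $\lambda>0$ there is a nonempty open set of training matrices that have a generic trap with error larger than $\lambda\inf f$. If $\Gamma$ allows a coefficient matrix of rank $M$, this trap attracts an open set of initial dictionaries under MOD, K-SVD and Sparsenet with a small enough step.*

*Proof:* We start with (c). If (C) holds, the family of Lemma 6(iv) has two strictly nested members, because $\Gamma$ is not separable. Lemma 6(iii) then provides the circuits required by Lemma 8.

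If (C) fails, take the generic point of Lemma 7 whose restriction is the trap, and let $Z^*$ be its product. With $Q$ the complement of $J$, set $Y=(Y_J,\delta Z_Q^*)$. After the columns in $Q$ are rescaled by $\delta$, the error on $\mathcal M$ is
$$\|Y_J-Z_J\|^2+\delta^2\|Z_Q^*-Z_Q\|^2 .$$
Both terms have a local minimum at $Z^*$. Their Hessians vanish only on tangent vectors with $\xi_J=0$ and $\xi_Q=0$ respectively, so the minimum of the sum is nondegenerate. Its error is positive and independent of $\delta$. On the other hand $(Y_J,0)\in\mathcal V$, so $\inf f\le\delta^2\|Z_Q^*\|^2$. Take $\delta$ small.

In both cases the trap persists under small changes of $Y$, and $\inf f$ is continuous in $Y$. Lemma 2 gives the attraction.

Part (b) follows from (c) and Lemma 4(b). Part (a) follows from Lemma 4(c) for elementary supports, from Lemma 5 for the other separable supports, and from (c) and Lemma 1 for all the rest. ■

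The traps of Theorem 2 are an obstacle for more than these three algorithms.

**Corollary 1.** *Let $(\Phi,X)$ be a generic trap for $Y$. Consider an update rule, started at this point, that respects the support and never increases the error. If the product that it returns is continuous in the training matrix along the segment from $\Phi X$ to $Y$, then on $Y$ it returns $\Phi X$.*

*Proof:* Put $Y_t=Z+tR$ for $t\in[0,1]$. The point is critical for every $t$. Its Hessian is affine in $t$ and positive definite at both ends. So $Z$ has a neighborhood in $\mathcal V$ in which every other point has a larger error, for all $t$. The rule returns $Z$ at $t=0$, and by continuity it does so for all $t$. ■

## VII. Examples

### A. A noiseless trap with three atoms

Take $D=3$ and
$$\Gamma=\begin{pmatrix}1&1&1&1&1\\0&1&1&0&0\\0&0&0&1&1\end{pmatrix},\qquad Y=\begin{pmatrix}6&48&30&42&6\\6&4&8&24&24\\0&8&4&-1&1\end{pmatrix}.$$
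The data are noiseless, since $2y_3-y_2=2y_1$ and $y_4+y_5=8y_1$.

Consider atoms proportional to $(1,t_1,t_2)$, $(0,1+t_3,1-t_3)$ and $(0,1,t_4)$. Every nearby dictionary gives the same subspaces as one of these. The least-squares error is
$$54+1594(t_1-t_2)^2+1834t_2^2+128t_3^2+1150t_4^2+t_3(864t_1-1008t_2)+t_4(2304t_2-72t_1)+O(\|t\|^3).$$
Minimizing the quadratic part over $t_3$ and $t_4$ leaves approximately $134.9t_1^2+286.1t_1t_2+289.5t_2^2$, which is positive definite. The well-conditioned dictionary at $t=0$ is thus a local minimum with error $54$, while the optimum is $0$.

### B. Complete dictionaries

In the *transversal matroid* of $\Gamma$, a set of signals is independent if they can be assigned distinct atoms from their supports. It is the column matroid of a generic $X$ [10].

**Corollary 2.** *Suppose that $M\le D$ and that $X$ can have rank $M$. Then $\Gamma$ is laminar if and only if intersecting circuits of its transversal matroid have nested closures.*

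*Proof:* At a generic point, $Z$ and $X$ have the same column matroid. If $\Gamma$ is laminar, Theorem 1(a) and Lemma 7 show that (C) holds, and Lemma 6(ii) applies.

Conversely, property (ii) implies (iii), so the sets $F_C$ define a manifold $\mathcal L$. Every $Z'\in\mathcal L$ near $Z$ has the same matroid as $Z$. The vectors of its row space that are supported on $\gamma^m$ therefore form a space of constant dimension, which varies continuously with $Z'$. Choose one such vector near each $x^m$. These $M$ vectors span the row space, so $Z'\in\mathcal V$. ■

### C. Overcomplete random supports

**Corollary 3.** *Let $|\Gamma|$ be the number of allowed coefficients. If every set of $j\le D$ signals uses at least $j$ atoms and $M(D-1)+|\Gamma|<DN$, then $\Gamma$ is not laminar.*

*Proof:* By Hall's theorem, any $D$ columns of a generic $Z$ are independent. No rank bound is then possible, so a laminar $\mathcal V$ would have interior in $\mathbb R^{D\times N}$. But its dimension is at most $M(D-1)+|\Gamma|$. ■

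The experiments of [4] use $D=64$, $M=128$, $N=256$ and independent uniform supports of size $8$. The count reads $10112<16384$. The first hypothesis fails with probability at most
$$\sum_{j=9}^{64}\binom{256}{j}\binom{128}{j-1}\Big(\frac j{128}\Big)^{8j}\le\sum_{j=9}^{64}\Big(2e^2\Big(\frac j{128}\Big)^6\Big)^j<10^{-38}.$$
For the last inequality, the terms are log-convex in $j$ and the two end terms are below $10^{-40}$. Outside this event, Theorems 1(b) and 2(c) apply.

## VIII. Conclusion

The improvement of K-SVD over MOD and Sparsenet removes all suboptimal regular fixed points only for elementary supports. For the other separable supports, the suboptimal ones that remain are not local minima, and a blockwise SVD avoids them. For every non-separable support there are local minima with an unbounded error ratio, which no descent rule that is continuous in the data can leave. With noiseless data the exact boundary is laminarity, and it is the same for critical points, fixed points of K-SVD and local minima.

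These results have three limits. The positive statements say nothing about non-regular points or diverging coefficients. The general constructions use badly scaled data, so they do not estimate how often an algorithm fails on random coefficients. Finally, the exactly noiseless trap of Theorem 1(b) may involve only a subset of the signals. On the whole set we obtain a noiseless spurious valley, and traps with arbitrarily small noise. Whether every non-laminar support has an exactly noiseless trap on all its signals remains open.
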